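# The Exact Leading Constant of One-Round Locally Private Subgraph Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. computed the exact mean squared error (MSE) of TriOR, the randomized-response triangle estimator under edge local differential privacy (edge-LDP). Its worst case is $(\frac12+o(1))\sigma^2n^4$, where $\sigma^2=e^\epsilon/(e^\epsilon-1)^2$. We determine how far one round can improve on this. For every fixed $k$-vertex pattern $H$ and fixed $\epsilon>0$, the one-round minimax MSE is $(C_H+o(1))n^{2k-2}$, where $C_H$ is the supremum over graphons $W$ of an explicit least-squares value $V_H(W)$. That value is also the optimal constant locally, near each $W$. It is attained by an unbiased protocol in which users send randomized responses and two private tallies of their own noise. The lower bound covers arbitrary randomizers, biased estimators and $(\epsilon,\delta)$-privacy with $\delta\to0$. For triangles we prove $\sigma^2/432\le C_\triangle\le\sigma^2/192$. Thus, at the same per-user budget, the asymptotic worst-case MSE of TriOR can be divided by at least 96 and at most 216, and the best factor tends to 216 as $\epsilon\to\infty$. All accuracy results are asymptotic in $n$ and concern the term that dominates on dense graphs.

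**Table 1: Worst-case MSE in one round**, for fixed $\epsilon$ and $n\to\infty$.

| Pattern | Source | Upper bound | Lower bound |
|---|---|---|---|
| Triangle | [1, 2, 3] | $(\frac12+o(1))\sigma^2n^4$ | $\Omega(n^4)$ for small $\epsilon$ |
| Any $H$ | [4] | $O(n^{2k-2})$ | $\Omega(n^{2k-2})$ for cliques with $k\ge3$, small $\epsilon$ |
| Any $H$ | **This work** | $(C_H+o(1))n^{2k-2}$ | $(C_H-o(1))n^{2k-2}$ |
| Triangle | **This work** | $(\frac1{192}+o(1))\sigma^2n^4$ | $(\frac1{432}-o(1))\sigma^2n^4$ |

## 1 Introduction

In one-round edge-LDP, each user sends a single randomized message about their adjacency list. The standard estimator evaluates a subgraph count on a noisy adjacency matrix. For triangles, Guo et al. [1] call this estimator TriOR and show that its MSE is exactly

$$\sigma^2\sum_{u<v}(A^2)_{uv}^2+\sigma^4(n-2)|E|+\sigma^6\binom n3. \tag{1}$$

They deduce from [3] that its order is optimal. They also observe that each of their $k$-cycle estimators pays a term of order $\sigma^2\|A^{k-1}\|_F^2$.

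An exact formula invites an exact question: how much of this term must every one-round protocol pay? Known lower bounds leave an unspecified constant and concern specially constructed graphs. We answer the question near every dense graph.

**Our Contributions.** Fix $H$ and $\epsilon$, and let $n\to\infty$.

- **An optimal protocol.** TallyOR is unbiased on every graph, and its messages do not depend on $H$. On graphs converging to a graphon $W$, its MSE is at most $(V_H(W)+o(1))n^{2k-2}$ (Theorem 1).
- **A matching lower bound.** No one-round protocol achieves a smaller constant throughout any neighborhood of any $W$, even with $\delta\to0$ (Theorem 2). This determines the minimax constant (Corollary 1).
- **Explicit values for triangles.** The best improvement over TriOR's worst case lies between 96 and 216. It tends to 216 for large $\epsilon$ and is below 129 for small $\epsilon$ (Theorem 3).

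## 2 Related Work

**One-Round Algorithms.** The randomized-response triangle estimator appears in [2, 3], and [1] proves that these versions coincide. Eden et al. [3] prove an $\Omega(n^2)$ additive error bound by a reconstruction attack. Suppakitpaisarn et al. [4] extend the upper bound to all patterns and the lower bound to cliques. Combining randomized bits with noisy degrees is an established idea [5, 6], as is using both endpoints' reports [6]. To our knowledge, no optimal constant was known for triangle counting.

**Two-Round Algorithms.** Chen and Peng [7] obtain the optimal interactive order $n^{2k-3}$ for the MSE. Their second round cancels every error term that is linear in the noise, and this is the idea closest to our protocol. We identify exactly how much of the linear term can be cancelled without a second round.

**Sharp Constants.** Asymptotic efficiency under LDP has been studied for independent samples from regular parametric models [8]. In our setting each user holds $n-1$ separately protected bits and shares each with another user. Our lower bound combines Stein's least favorable direction [9], the integrated Cramér–Rao argument of Hodges and Lehmann [10], and the simulation of private mechanisms by randomized response [11].

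## 3 Preliminaries

### 3.1 Notations

A simple graph on $[n]$ has adjacency matrix $A=(a_{uv})$ with rows $\mathbf a_u$. The pattern $H$ has $k$ vertices and at least one edge. Its number of copies is the multilinear polynomial

$$f_H(A)=\frac1{|\mathrm{Aut}\,H|}\sum_{\phi:[k]\hookrightarrow[n]}\ \prod_{ij\in E(H)}a_{\phi(i)\phi(j)}.$$

We write $\partial_{uv}$ for the difference between the values at $a_{uv}=1$ and $a_{uv}=0$. Implicit constants may depend on $H$ and $\epsilon$.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Matrices are identified with step functions on $[0,1]^2$. The cut norm is $\|D\|_\square=\sup_{X,Y}|\int_{X\times Y}D|$. The cut distance $d_\square(U,W)$ is the infimum of $\|U^\pi-W\|_\square$ over relabelings by measure-preserving bijections $\pi$. For a partition $\mathcal P$, the block average of $W$ is $W_{\mathcal P}$.

The *gradient kernel* of $H$ is

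$$g_W(x,y)=\frac1{|\mathrm{Aut}\,H|}\sum_{(i,j):\,ij\in E(H)}\mathbb E\Big[\prod_{lm\in E(H)\setminus\{ij\}}W(x_l,x_m)\ \Big|\ x_i=x,\ x_j=y\Big].$$

Here the sum is over ordered pairs, and the $x_l$ are independent and uniform on $[0,1]$. For triangles, $g_W(x,y)=\int W(x,z)W(z,y)\,dz$.

### 3.2 Differential Privacy on Graphs

In a *one-round $(\epsilon,\delta)$-edge LDP protocol*, user $u$ sends $Y_u=\mathcal R_u(\mathbf a_u)$. For all lists differing in one bit and all events $O$,

$$\Pr[\mathcal R_u(\mathbf a_u)\in O]\le e^\epsilon\Pr[\mathcal R_u(\mathbf a'_u)\in O]+\delta.$$

This is the definition used in [1]. We also allow public randomness. Given its value, the users' coins are independent and the inequality holds. The collector outputs any estimate $F$ computed from the messages and the public randomness.

Randomized response (RR) flips a bit $a$ with probability $1/(e^\epsilon+1)$, giving $\tilde a$. Its *debiased* value $r=((e^\epsilon+1)\tilde a-1)/(e^\epsilon-1)$ has mean $a$ and variance $\sigma^2$. We put

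$$\lambda=\frac{2\sigma^2}{1+2\sigma^2}=\frac1{\cosh\epsilon}.$$

### 3.3 Utility Metrics

Let $\mathrm{MSE}(A)=\mathbb E(F-f_H(A))^2$. The *minimax MSE* is the infimum of $\max_A\mathrm{MSE}(A)$ over one-round protocols.

## 4 Subgraph Counting with Noise Tallies

### 4.1 Cancellable Noise

**Key Idea.** Let $\xi_{uv}=r_{uv}-a_{uv}$ be the noise in $u$'s report about $v$. The first term of (1) is the variance of $\sum_{v<u}(A^2)_{uv}\xi_{uv}$. User $u$ does not know the coefficients, but does know $\mathbf a_u$ and its own noise. It can therefore release $\sum_v\xi_{uv}$ and $\sum_va_{uv}\xi_{uv}$ with error $o(\sqrt n)$ at a vanishing privacy cost.

On two disjoint cliques of equal size, $(A^2)_{uv}=(n/2-2)a_{uv}$ for $u\ne v$, so the second tally removes the whole leading term. Further noise can be cancelled when both endpoints report, because $r_{uv}(r_{vu}-1)$ always has mean zero.

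### 4.2 The Efficient Variance

In the *one-pair experiment* for $W$, draw $x,y$ independently and uniformly, then $a\sim\mathrm{Bernoulli}(W(x,y))$, then two independent debiased responses $r,r'$ of $a$. Put $\xi=r-a$, $\xi'=r'-a$ and $\bar\xi=(\xi+\xi')/2$.

A *coefficient triple* $\zeta=(\alpha,\beta,\gamma)$ consists of bounded measurable functions $\alpha,\beta$ on $[0,1]$ and $\gamma$ on $[0,1]^2$. Its control variate is

$$Z_\zeta=(\alpha(x)+\beta(x)a)\xi+(\alpha(y)+\beta(y)a)\xi'+\gamma(x,y)\,r(r'-1)+\gamma(y,x)\,r'(r-1).$$

**Definition 1 (Efficient variance).** For a bounded symmetric kernel $g$, let $J(W,g,\zeta)=\frac12\mathbb E\big(g(x,y)\bar\xi-Z_\zeta\big)^2$. Define $V_H(W)=\inf_\zeta J(W,g_W,\zeta)$.

**Proposition 1.** Let $S=2W-1$ and $g_\mu(x,y)=g_W(x,y)-\mu(x)-\mu(y)$. Then

$$V_H(W)=\frac{\sigma^2}4\inf_{\mu,b}\iint\Big[(1-S^2)\big(g_\mu^2+(b(x)-b(y))^2\big)+\lambda\big(Sg_\mu-b(x)-b(y)\big)^2\Big]. \tag{2}$$

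The infimum is over bounded functions on $[0,1]$, and all products are pointwise.

### 4.3 The One-Round Algorithm

The collector learns good coefficients from a low-budget pilot that is sent in the same message. Let $n\ge3$, $\epsilon_0=\epsilon/(4(\ln n)^{1/4})$ and $\epsilon_1=\epsilon-3\epsilon_0$.

**Algorithm 1: TallyOR**

*Each user $u$ sends:*

1. Pilot RR bits for $a_{uv}$, $v<u$, with budget $\epsilon_0$.
2. Debiased responses $r_{uv}$ for all $v\ne u$, with budget $\epsilon_1$.
3. The tallies $D_u=\sum_va_{uv}+\mathrm{Lap}(1/\epsilon_0)$ and $T_u=\sum_va_{uv}r_{uv}+\mathrm{Lap}\big(\frac{e^{\epsilon_1}}{(e^{\epsilon_1}-1)\epsilon_0}\big)$.

*The collector:*

4. Forms the symmetric $0/1$ pilot matrix $\tilde A$ and its debiased version $\hat A$, both with zero diagonal. Finds a partition $\mathcal P$ of $[n]$ into $n^{o(1)}$ parts with $\|\tilde A-\tilde A_{\mathcal P}\|_\square\le(\ln n)^{-1/3}$. Lets $P$ be $\hat A_{\mathcal P}$ clipped to $[0,1]$.
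5. Minimizes $J(P,g_P,\zeta)$, to within $1/n$, over block-constant triples with values in $[-\ln n,\ln n]$.
6. Sets $\bar R_{uv}=(r_{uv}+r_{vu})/2$ and outputs

$$F=f_H(\bar R)-n^{k-2}\Big[\sum_u\alpha_u\Big(\sum_{v\ne u}r_{uv}-D_u\Big)+\sum_u\beta_u(T_u-D_u)+\sum_{u\ne v}\gamma_{uv}r_{uv}(r_{vu}-1)\Big].$$

**Theorem 1.** Fix $H$ and $\epsilon>0$. TallyOR is a one-round $\epsilon$-edge LDP protocol, runs in polynomial time, and is unbiased on every graph. If $d_\square(A_n,W)\to0$ along a sequence of graphs with $n\to\infty$ vertices, then

$$\limsup\ n^{2-2k}\,\mathrm{MSE}(A_n)\le V_H(W).$$

## 5 Limits of One-Round Protocols

### 5.1 Key Challenge

A randomizer may correlate the noise in different coordinates of a list. TallyOR shows that this helps, so a lower bound cannot simply add up the information in individual bits.

**Key Idea.** We use the least-squares residual in Definition 1 as a test variable for each pair of vertices. Its orthogonality to the pair controls turns its correlation with any estimator into a derivative of that estimator's mean. Its orthogonality to the two tallies makes the test variables of different pairs exactly uncorrelated, whatever the randomizers are. This is why a third tally cannot help.

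### 5.2 The Lower Bound

**Theorem 2.** Fix $H$, $\epsilon>0$, a graphon $W$ and $\eta>0$, and let $\delta_n\to0$. Every sequence of one-round $(\epsilon,\delta_n)$-edge LDP protocols satisfies

$$\liminf_{n\to\infty}\ n^{2-2k}\max_{A:\ d_\square(A,W)\le\eta}\mathrm{MSE}(A)\ \ge\ V_H(W).$$

**Corollary 1.** For fixed $H$ and $\epsilon$, the minimax MSE is $(C_H+o(1))n^{2k-2}$, where $C_H=\sup_WV_H(W)$. This holds for $\delta=0$ and for every sequence $\delta_n\to0$.

### 5.3 The Triangle Constant

**Theorem 3.** For every $\epsilon>0$,

$$\max\Big\{\frac4{27},\ \frac{600\lambda}{2401}\Big\}\ \le\ \frac{64\,C_\triangle}{\sigma^2}\ \le\ \frac{4(1-\lambda)}{27}+\frac{2\lambda}{3(1+\lambda)}\ \le\ \frac13.$$

By (1), TriOR's worst-case constant is $\sigma^2/2$. The best improvement factor $\sigma^2/(2C_\triangle)$ therefore lies in $[96,216]$. It tends to 216 as $\epsilon\to\infty$, and it is at most $128.06\cosh\epsilon$. In the large-$\epsilon$ limit, a hardest input consists of two equal communities with edge densities $\frac12\pm\frac1{\sqrt6}$.

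### 5.4 Utility Discussion

**Graph-by-Graph Comparison.** Taking $\mu=b=0$ in (2) gives $V_H(W)\le\sigma^2\|g_W\|_2^2/4$. For triangles this is half of TriOR's constant at the same $W$.

The gain can be unbounded. We have $V_H(W)=0$ for every constant $W$, by taking $\mu=g_W/2$ and $b=0$. Also $V_\triangle(W)=0$ for every disjoint union of cliques, by taking $\mu(x)=b(x)$ equal to a quarter of the measure of the clique containing $x$.

**Privacy Accounting.** We compare protocols at equal per-user budgets, as in [1]. TriOR reports each pair once, so its whole transcript is $\epsilon$-private for an undirected edge. The corresponding guarantee for TallyOR is $2\epsilon$. Under this stricter accounting one can run TallyOR with budget $\epsilon/2$, which multiplies $\sigma^2$ by $4\cosh^2(\epsilon/4)$. The improvement factor then still exceeds 22 for $\epsilon\le1$. We do not claim that this is sharp under that accounting.

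**Scope.** Our $o(1)$ terms decay slowly, and we make no claim about practical graph sizes. For graphs with $o(n^2)$ edges, Theorem 1 gives only an MSE of $o(n^{2k-2})$.

## 6 Conclusion

For a fixed pattern and privacy budget, randomized response with two noise tallies attains the best leading constant available in one round, near every graphon. A closed form for $C_\triangle$ at finite $\epsilon$ remains open. By (2), finding one is now a problem of extremal graph theory.

## Appendix A: Proofs of Statements

We use the following published results.

- **(F1) [12].** Every sequence of graphons has a $d_\square$-convergent subsequence. Block averaging does not increase the cut norm. If graphons satisfy $\|W_n-W\|_\square\to0$, then $\iint(W_n-W)q\to0$ for every bounded measurable $q$.
- **(F2) [12].** Draw independent uniform $x_1,\dots,x_n$, and join each pair $uv$ independently with probability $W(x_u,x_v)$. This *$W$-random graph* is within cut distance $22/\sqrt{\log n}$ of $W$, except with probability at most $\exp(-n/(2\log n))$.
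- **(F3) [13, 14].** Every graph $A$ has a partition into $2^{O(1/t^2)}$ parts with $\|A-A_{\mathcal P}\|_\square\le t$. It can be found in time polynomial in $n$ and $2^{1/t^2}$.
- **(F4) [11].** Let $\mathrm{RR}_{\epsilon,\delta}(a)$ output a symbol $\bot_a$ with probability $\delta$, and a debiased response of $a$ otherwise. Suppose two distributions $Q_0,Q_1$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Then a single randomized map sends $\mathrm{RR}_{\epsilon,\delta}(a)$ to $Q_a$ for both values of $a$.
- **(F5) [15].** If $Q$ is a graphon and $w(x)=\int Q(x,y)\,dy$, then $\iint w(x)Q(x,y)w(y)\ge(\int w)^3$.

### A.1 Proof of Proposition 1

Put $s=2a-1$, $b=\beta/2$ and $\mu=\alpha+\beta/2$, so that $\alpha+\beta a=\mu+bs$. Since $a^2=a$,

$$r(r'-1)=s\bar\xi+\xi\xi'-\tfrac12(\xi-\xi').$$

Define

$$z=b(x)+b(y)+\gamma(x,y)+\gamma(y,x),\qquad \nu=\mu(x)-\mu(y)-\gamma(x,y)+\gamma(y,x),$$

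and let $\Delta=b(x)-b(y)$. With $g_\mu=g-\mu(x)-\mu(y)$, we get

$$g\bar\xi-Z_\zeta=(g_\mu-zs)\bar\xi-(\Delta s+\nu)\frac{\xi-\xi'}2-(z-b(x)-b(y))\,\xi\xi'.$$

Given $(x,y,a)$, the variables $\bar\xi$, $(\xi-\xi')/2$ and $\xi\xi'$ are centered and orthogonal. Their variances are $\sigma^2/2$, $\sigma^2/2$ and $\sigma^4$. The conditional second moment is therefore

$$q_a=\frac{\sigma^2}2\big[(g_\mu-zs)^2+(\Delta s+\nu)^2\big]+\sigma^4(z-b(x)-b(y))^2, \tag{3}$$

and

$$J(W,g,\zeta)=\frac12\iint\big[Wq_1+(1-W)q_0\big]. \tag{4}$$

Given $(x,y)$, the sign $s$ has mean $S$. So the integrand of (4) is $\sigma^2/2$ times

$$(1-S^2)(g_\mu^2+\Delta^2)+(\nu+\Delta S)^2+(z-Sg_\mu)^2+2\sigma^2(z-b(x)-b(y))^2.$$

For fixed $\mu$ and $b$, the choice of $\gamma$ makes $z$ any bounded symmetric kernel and $\nu$ any bounded antisymmetric kernel. We may therefore minimize pointwise. The second term vanishes, and the last two give $\lambda(Sg_\mu-b(x)-b(y))^2$. ∎

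### A.2 Lemma 1 and Its Proof

**Lemma 1.**

(a) For $u\ne v$, $\partial_{uv}f_H(A)=n^{k-2}(g_A(u,v)+O(1/n))$. For graphons, $\|g_U-g_W\|_2^2=O(\|U-W\|_\square)$.

(b) $|J(W,g,\zeta)^{1/2}-J(W,g',\zeta)^{1/2}|\le\frac\sigma2\|g-g'\|_2$. For fixed $\zeta$, the map $W\mapsto J(W,g_W,\zeta)$ is continuous in the cut norm.

(c) If $g$ and $\zeta$ are constant on the blocks of $\mathcal P$, then $J(W,g,\zeta)=J(W_{\mathcal P},g,\zeta)$. If $W$ and $g$ are block-constant, averaging $\zeta$ over blocks does not increase $J$.

*Proof.* (a) The derivative and $n^{k-2}g_A(u,v)$ differ only through non-injective maps, of which there are $O(n^{k-3})$.

For the second claim, expand the squared norm into inner products. Each is a linear combination of densities of graphs obtained by gluing two edge-deleted copies of $H$ at their roots, with each edge carrying $U$ or $W$. These graphs are simple because the roots are nonadjacent. Hence, after fixing all variables except the endpoints $x,y$ of one edge, the other factors form a product $p(x)p'(y)$ of $[0,1]$-valued functions. Changing that edge from $U$ to $W$ changes the density by at most $\|U-W\|_\square$. Changing all edges makes the expansion zero.

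(b) The inequality is the triangle inequality in $L^2$. Together with (a), it lets us hold $g$ fixed, and continuity then follows from (4) and (F1).

(c) In the first case $q_0$ and $q_1$ are block-constant, so (4) applies. In the second case, averaging $\zeta$ replaces the residual by its conditional expectation given $a,r,r'$ and the blocks of $x,y$. Jensen's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

**Privacy and time.** Given the responses of Step 2, the two tallies have sensitivities at most $1$ and $e^{\epsilon_1}/(e^{\epsilon_1}-1)$. Adaptive composition gives a total budget of $\epsilon_1+3\epsilon_0=\epsilon$. Step 4 is feasible in polynomial time by (F3). Step 5 is a convex quadratic program in $n^{o(1)}$ variables. Step 6 takes $O(n^k)$ operations.

**Unbiasedness.** Condition on the pilot, which fixes $\zeta$. The entries $\bar R_{uv}$, $u<v$, are independent and unbiased, and $f_H$ is multilinear. The bracket in Step 6 equals $\sum_{u<v}Z_{uv}$ plus a combination of Laplace variables. Here $Z_{uv}$ is $Z_\zeta$ evaluated at the pair $uv$, with responses at budget $\epsilon_1$. All these terms are centered, so $F$ is unbiased.

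**Reduction to $J$.** Expand $f_H(\bar R)$ around $A$. Distinct monomials in the noises $\bar\xi_{uv}$ are orthogonal. A monomial of degree at least two spans $j\ge3$ vertices and has coefficient $O(n^{k-j})$. There are $O(n^j)$ such monomials, so their total second moment is $O(n^{2k-3})$.

The Laplace variables contribute a second moment of $O(n^{2k-3}\ln^2n/\epsilon_0^2)$. By Lemma 1(a),

$$F-f_H(A)=n^{k-2}\sum_{u<v}\big(g_A(u,v)\bar\xi_{uv}-Z_{uv}\big)+\mathcal E,\qquad \mathbb E\,\mathcal E^2=o(n^{2k-2}),$$

uniformly in $A$ and the pilot. The summands are independent and centered. Using $\epsilon_1$ in place of $\epsilon$ multiplies (3) by $1+o(1)$. Consequently,

$$n^{2-2k}\,\mathbb E\big[(F-f_H(A))^2\mid\text{pilot}\big]\le(1+o(1))\,J(A,g_A,\zeta)+o(1). \tag{5}$$

**The pilot.** The entries of $\hat A-A$ below the diagonal are independent, centered and of size $O(1/\epsilon_0)$. Hoeffding's inequality and a union bound over $4^n$ rectangles show that, for large $n$,

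$$\|\hat A-A\|_\square\le n^{-1/3}$$

except with probability $e^{-n}$. Since $J=O(\ln^2n)$ always, the exceptional event is negligible.

Outside that event, summing over the $n^{o(1)}$ blocks gives $\|P-A_{\mathcal P}\|_1\le n^{-1/3+o(1)}$. Off the diagonal, debiasing is an affine map with slope $O(1/\epsilon_0)$, so

$$\|A-A_{\mathcal P}\|_\square\le2n^{-1/3}+O\big((\ln n)^{-1/3}/\epsilon_0\big)=o(1).$$

Thus $\|A-P\|_\square=o(1)$. Lemma 1 and (4) now give

$$J(A,g_A,\zeta)^{1/2}\le J(A,g_P,\zeta)^{1/2}+o(1),$$

$$J(A,g_P,\zeta)=J(A_{\mathcal P},g_P,\zeta)=J(P,g_P,\zeta)+o(1).$$

**Comparison with $W$.** Fix any triple $\zeta^*$, and choose relabelings with $\|A_n^{\pi_n}-W\|_\square\to0$. Relabel $\zeta^*$ by $\pi_n^{-1}$ and average it over $\mathcal P$. For large $n$, the result is feasible in Step 5. By Lemma 1(c) and (b),

$$J(P,g_P,\zeta)\le J(P^{\pi_n},g_{P^{\pi_n}},\zeta^*)+1/n=J(W,g_W,\zeta^*)+o(1),$$

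uniformly over non-exceptional pilots. Substitute this into (5), take the upper limit, and then take the infimum over $\zeta^*$. ∎

### A.4 Proof of Theorem 2

**Step 1: Reduction to a step graphon.** Let $W_m$ be the block average of $W$ over $m\ge3$ equal intervals, and put $U=(1-2/m)W_m+1/m$. Then $\|U-W\|_1\to0$ as $m\to\infty$.

By Lemma 1(c), $V_H(U)$ is the value of a finite-dimensional least-squares problem. Let $\zeta$ be a block-constant minimizer. We have $U\ge(1-2/m)W_m$ and $1-U\ge(1-2/m)(1-W_m)$. Hence

$$J(W,g_U,\zeta)=J(W_m,g_U,\zeta)\le\frac{V_H(U)}{1-2/m}.$$

Lemma 1(a) and (b) then give $\liminf_mV_H(U)\ge V_H(W)$.

It therefore suffices to fix any $m$ with $\|U-W\|_1<\eta/2$ and prove the bound with $V:=V_H(U)$ on the right. We may assume $V>0$. From now on, constants may depend on $U$.

**Step 2: The residual.** In the one-pair experiment for $U$, let

$$\psi_0=g_U\bar\xi-Z_\zeta,\qquad\kappa(x,y)=\mathbb E[\psi_0\bar\xi\mid x,y].$$

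The residual $\psi_0$ depends on $x,y$ only through their blocks. It is invariant under swapping $(x,r)$ with $(y,r')$, so $\kappa$ is symmetric. It is orthogonal to every control variate with block-constant coefficients. Therefore

$$\iint\kappa\,g_U=\mathbb E\psi_0^2=2V. \tag{6}$$

By the swap symmetry, $\psi_0$ is orthogonal separately to $\alpha(x)\xi$, $\beta(x)a\xi$, $\gamma(x,y)r(r'-1)$ and $\gamma(x,y)r'(r-1)$, for all block-constant $\alpha,\beta,\gamma$. We claim that $\psi=\psi_0$ satisfies:

- **(P1)** $\mathbb E[\psi\mid x,y,a]=0$.
- **(P2)** $\mathbb E[\varphi(r,r')\psi\mid x,y]=\kappa(x,y)\big(\mathbb E[\varphi\mid a=1]-\mathbb E[\varphi\mid a=0]\big)$ for every function $\varphi$.
- **(P3)** $\mathbb E[\psi\mid x,a,r]=0$.

Property (P1) was shown in A.1. For (P2), functions of $(r,r')$ are spanned by $1$, $r(r'-1)$, $r'(r-1)$ and $(r+r')/2=a+\bar\xi$. Both sides vanish for the first three and equal $\kappa$ for the last. For (P3), functions of $(a,r)$ are spanned by $1,a,\xi,a\xi$.

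Applying (P2) with $\varphi=r$, and then (P3), gives

$$\int\kappa(x,y)\,dy=\mathbb E[r\psi_0\mid x]=0. \tag{7}$$

**Step 3: Perturbing the experiment.** Let $U_\theta=U+\theta\kappa$ for $0\le\theta\le\theta_n:=n^{-1/2}$. For large $n$, its values stay bounded away from 0 and 1. Let $p_\theta(a\mid x,y)$ be the Bernoulli law with mean $U_\theta(x,y)$.

Consider the one-pair experiment for $U_\theta$ with $r,r'$ drawn from $\mathrm{RR}_{\epsilon,\delta}$, where $\delta=\delta_n$. Let $N=(1-\delta)^{-2}$ if neither response is a $\bot$ symbol. Otherwise let $N=0$ and read $N\psi_0$ as $0$. Define the swap-symmetric variable

$$\psi=\frac{N\,p_0(a\mid x,y)\,\psi_0+(1-N)(2a-1)\,\kappa(x,y)}{p_\theta(a\mid x,y)}.$$

Weighting by $N$ turns expectations given $(x,y,a)$ into those for ordinary RR. In particular, $N$ has conditional mean 1. We check the three properties in the new experiment.

- For (P1), both terms of the numerator have conditional mean zero.
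- For (P2), the denominator cancels the law of $a$. By Step 2, the first term contributes $\kappa\,(\mathbb E[N\varphi\mid a=1]-\mathbb E[N\varphi\mid a=0])$. The second contributes the same expression with $1-N$ in place of $N$. Their sum is as required.
- For (P3), the density of $y$ given $(x,a,r)$ is proportional to $p_\theta(a\mid x,y)$, which again cancels the denominator. The first term then integrates to zero by (P3) for $\psi_0$, and the second by (7).

Finally, $\mathbb E\psi^2=2V+O(\theta+\delta)$.

**Step 4: Embedding the experiment in a protocol.** Fix the public randomness, in which we include the collector's coins. Clip $F$ to $[0,n^k]$, which cannot increase its error. Run the protocol on a $U_\theta$-random graph with latent points $x_1,\dots,x_n$, and write $\mathbb E_\theta$ for expectations.

For each ordered pair $(u,v)$, apply (F4) to the two lists that agree with $\mathbf a_u$ outside coordinate $v$. This couples $Y_u$ with a response $r_{uv}\sim\mathrm{RR}_{\epsilon,\delta}(a_{uv})$. Given $r_{uv}$ and the rest of the list, the law of $Y_u$ does not depend on $a_{uv}$.

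To realize all these couplings at once, first draw the messages. Then draw each $r_{uv}$ independently from its conditional law given $(\mathbf a_u,Y_u)$. Given the graph and the latent points, variables belonging to different users are independent. Each tuple $(x_u,x_v,a_{uv},r_{uv},r_{vu})$ thus has the law of Step 3. Let $\psi_{uv}$ be $\psi$ evaluated at this tuple, and put

$$\Lambda=\sum_{u<v}\psi_{uv}.$$

*The summands are orthogonal.* For disjoint pairs, condition on the graph and the latent points. The two summands are then independent, and they are centered by (P1).

For pairs $uv$ and $uw$, condition on $(x_u,\mathbf a_u,r_{uv},r_{uw})$. Given $x_u$, the pairs $(x_j,a_{uj})$, $j\ne u$, are independent. Given the graph and the latent points, the law of $(r_{uv},r_{uw})$ depends only on $\mathbf a_u$, while $r_{vu}$ and $r_{wu}$ are independent responses of $a_{uv}$ and $a_{uw}$. Hence $(x_v,r_{vu})$ and $(x_w,r_{wu})$ are conditionally independent, and each has the law of $(y,r')$ given $(x,a,r)$. Both summands are then centered by (P3). It follows that

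$$\mathbb E_\theta\Lambda^2=\binom n2\mathbb E\psi^2=n^2(V+o(1)), \tag{8}$$

uniformly in $\theta$ and in the protocol.

*Correlation with the estimate.* Let $\bar F(A)=\mathbb E[F\mid A]$. Condition on the latent points and on all pairs other than $uv$. By the coupling, the mean of $F$ given also $(a_{uv},r_{uv},r_{vu})$ is a function $\varphi(r_{uv},r_{vu})$ of the two responses alone. So (P2) gives

$$\mathbb E_\theta[F\Lambda]=\sum_{u<v}\mathbb E_\theta\big[\kappa(x_u,x_v)\,\partial_{uv}\bar F(A)\big]=\frac d{d\theta}\mathbb E_\theta F.$$

The last equality holds because, given the latent points, the mean of $\bar F(A)$ is multilinear in the edge probabilities. Also $\mathbb E_\theta[f_H(A)\Lambda]=0$ by (P1).

Write $R_\theta=\mathbb E_\theta(F-f_H(A))^2$. The Cauchy–Schwarz inequality and (8) give

$$\frac d{d\theta}\mathbb E_\theta F\le n\sqrt{(V+o(1))R_\theta}. \tag{9}$$

**Step 5: Integration.** By the definition of $g_U$ and (6),

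$$\mathbb E_{\theta_n}f_H-\mathbb E_0f_H=\theta_nn^k\Big(\frac12\iint\kappa\,g_U+o(1)\Big)=\theta_nn^k(V+o(1)).$$

Since $|\mathbb E_\theta F-\mathbb E_\theta f_H|\le\sqrt{R_\theta}$, integrating (9) yields

$$\theta_nn^k(V+o(1))\le\sqrt{R_0}+\sqrt{R_{\theta_n}}+n\sqrt{V+o(1)}\int_0^{\theta_n}\sqrt{R_\theta}\,d\theta.$$

By Jensen's inequality, this remains true when each $R_\theta$ is averaged over the public randomness.

Let $R$ be the maximum MSE in the statement of the theorem. By (F2) and the clipping, the averaged $R_\theta$ is at most $R+o(1)$. Therefore

$$\theta_nn^k(V+o(1))\le\big(2+\theta_nn\sqrt{V+o(1)}\big)\sqrt{R+o(1)}.$$

As $\theta_nn\to\infty$, we conclude that $R\ge(V-o(1))n^{2k-2}$. ∎

### A.5 Proof of Corollary 1

The lower bound follows from Theorem 2 by taking the supremum over $W$. For the upper bound, choose a worst graph for TallyOR at each $n$. By (F1), every subsequence of these graphs has a further subsequence converging to some graphon. Theorem 1 bounds the normalized MSE along it by $C_H+o(1)$. ∎

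### A.6 Proof of Theorem 3

Let $K(x,y)=\int S(x,z)S(z,y)\,dz$. Since $W=(1+S)/2$, the kernel $g_W$ equals $K/4$ plus a function of the form $\mu(x)+\mu(y)$. Rescaling (2) gives $V_\triangle(W)=\sigma^2\Phi(S)/64$, where

$$\Phi(S)=\inf_{\mu,b}\iint\Big[(1-S^2)\big(K_\mu^2+(b(x)-b(y))^2\big)+\lambda\big(SK_\mu-b(x)-b(y)\big)^2\Big]$$

and $K_\mu=K-\mu(x)-\mu(y)$. Put $h=SK$.

**First example.** Let $\chi=\pm1$ on the two halves of $[0,1]$, and let $S=\rho\,\chi(x)\chi(y)$. Then $K=\rho^2\chi(x)\chi(y)$ is orthogonal to every $\mu(x)+\mu(y)$. So $\Phi\ge(1-\rho^2)\rho^4$, which equals $4/27$ at $\rho^2=2/3$.

**Second example.** Split $[0,1]$ into seven equal classes, and let $\chi=\pm1$ be balanced within each class. Put $S=\chi(x)\chi(y)$ within classes and $S=-\chi(x)\chi(y)$ across classes. Then $h=1$ within classes and $h=-3/7$ across them.

The function $h-\iint h$ has zero row means, so it is orthogonal to every $b(x)+b(y)$. It is also orthogonal to every $S\cdot(\mu(x)+\mu(y))$, because $\chi$ is balanced within each class. Hence

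$$\Phi\ge\lambda\operatorname{Var}(h)=\lambda\cdot\frac17\cdot\frac67\cdot\Big(\frac{10}7\Big)^2=\frac{600\lambda}{2401}.$$

**Upper bound.** Let $S$ be arbitrary. Put $I=\iint(1-S^2)K^2$, $w(x)=\int S(x,y)^2\,dy$ and $\bar w=\int w$. By Cauchy–Schwarz, $K(x,y)^2\le w(x)w(y)$. Applying (F5) to $Q=S^2$ gives

$$I\le\bar w^2-\bar w^3\le\frac4{27}. \tag{10}$$

Next, decompose $h(x,y)=h_0+h_1(x)+h_1(y)+h_2(x,y)$, where $\int h_1=0$ and $h_2$ has zero row and column means. In a $W$-random graph on three vertices, put $s_{ij}=2a_{ij}-1$ and $\tau=s_{12}s_{13}s_{23}$. Define

$$\tau_{ij}=s_{ij}K(x_i,x_j)-h_0-h_1(x_i)-h_1(x_j).$$

Then $\mathbb E\tau_{ij}^2=I+\|h_2\|_2^2$. Each $\tau_{ij}$ has conditional mean zero given any one latent point. Two of them are conditionally independent given their shared point. So the three variables $h_1(x_i)$ and the three variables $\tau_{ij}$ are pairwise orthogonal.

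We also have

$$\mathbb E[\tau\mid x_i]=h_0+h_1(x_i),\qquad\mathbb E[\tau\mid x_i,x_j,s_{ij}]=s_{ij}K(x_i,x_j).$$

Thus each of the six variables $X$ satisfies $\mathbb E[\tau X]=\mathbb EX^2$. Bessel's inequality and $\tau^2=1$ give

$$\|h_1\|_2^2+I+\|h_2\|_2^2\le\frac13. \tag{11}$$

Now choose $\mu=0$ and $b=h_0/2+th_1$ with $t=\lambda/(1+\lambda)$. Bounding $1-S^2$ by 1 in the term $(b(x)-b(y))^2$, we obtain

$$\begin{aligned}\Phi&\le I+\lambda\|h_2\|_2^2+\big(2t^2+2\lambda(1-t)^2\big)\|h_1\|_2^2\\&=(1-\lambda)I+\lambda\big(I+\|h_2\|_2^2\big)+\frac{2\lambda}{1+\lambda}\|h_1\|_2^2.\end{aligned}$$

Since $\lambda\le2\lambda/(1+\lambda)$, inequalities (10) and (11) give

$$\Phi\le\frac{4(1-\lambda)}{27}+\frac{2\lambda}{3(1+\lambda)}.$$

This is at most $1/3$, because

$$\frac13-\frac{2\lambda}{3(1+\lambda)}=\frac{1-\lambda}{3(1+\lambda)}\ge\frac{1-\lambda}6\ge\frac{4(1-\lambda)}{27}.\qquad∎$$
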